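# Peak Gaps: Tight Gap-Dependent and Minimax Regret for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning under the entropic risk measure, with risk parameter $\beta$, horizon $H$, $S$ states, $A$ actions and $K$ episodes. We introduce peak gaps, which are never smaller than the cascaded gaps of Fei and Xu and can be exponentially larger. Up to logarithmic factors, a single efficient algorithm has regret at most $(e^{|\beta|H}-1)^2HSA/(\beta^2\Gamma_{\min})$, where $\Gamma_{\min}$ is the minimal peak gap, and at most $(e^{|\beta|H/2}-1)\sqrt{HSAK}/|\beta|$. The first bound lowers the known dependence on the horizon from $H^4$ to $H$. The second halves the exponent of the known worst-case bounds. We prove lower bounds that match for every $K$, up to logarithmic factors and a factor $e^{|\beta|}$. In particular, the factor $e^{2|\beta|H}$ in gap-dependent regret is necessary, which answers a question of Fei and Xu.

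## 1 Introduction

In risk-sensitive reinforcement learning (RL) with the entropic risk measure, an agent in an unknown Markov decision process (MDP) looks for a policy $\pi$ that maximizes
$$V^\pi=\frac1\beta\log \mathbb E_\pi e^{\beta R}.\tag{1}$$
Here $R$ is the total reward of an episode. The agent seeks risk if $\beta>0$ and avoids it if $\beta<0$.

Fei and Xu (2022) gave the first logarithmic regret bounds for (1). In terms of their minimal cascaded gap $\Delta_{\min}$, they bounded the regret of the algorithms RSVI2 and RSQ2 by constant multiples of
$$\frac{(e^{|\beta|H}-1)^2H^3S^2A}{\beta^2\Delta_{\min}}\log^2\frac{HSAK}{\delta}
\qquad\text{and}\qquad
\frac{(e^{|\beta|H}-1)^2H^4SA}{\beta^2\Delta_{\min}}\log\frac{HSAK}{\delta},\tag{2}$$
respectively. For large $|\beta|H$, their lower bound is of order $(e^{|\beta|(H-1)}-1)/(\beta^2\Delta_{\min})$, and they asked whether the missing exponential factor is fundamental. Gap-independent regret shows a similar mismatch: upper bounds grow like $e^{|\beta|H}$, and lower bounds like $e^{|\beta|H/2}$ at most. This leaves two questions: 1) what are the correct exponents, and 2) what is the correct dependence on $H$, $S$, $A$ and the gaps?

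We answer both. After a step-dependent rescaling, the exponential Bellman equation becomes the ordinary Bellman equation of a process that may terminate early. We call the gaps of this process *peak gaps*. For $|\beta|\le1$, we show that the minimax regret over MDPs whose nonzero peak gaps are at least $\Delta$ equals
$$\Psi(K,\Delta):=\min\left\{HK,\ \ \frac{e^{|\beta|H/2}-1}{|\beta|}\sqrt{HSAK},\ \ \frac{(e^{|\beta|H}-1)^2HSA}{\beta^2\Delta}\right\}\tag{3}$$
up to logarithmic factors, for every $K$. For larger $|\beta|$, our upper and lower bounds differ by a further factor $e^{|\beta|}$, which does not depend on $H$. The two exponential mismatches thus have opposite resolutions. The loose exponent was in the lower bound for logarithmic regret, and in the upper bound for $\sqrt K$ regret.

**Contributions.**

1. We prove a logarithmic regret bound whose leading term has $HSA$ in place of $H^4SA$ in (2), and the minimal peak gap in place of $\Delta_{\min}$. A refinement adapts to individual gaps and variances. All terms are linear in $HSA$ up to logarithms, which also improves on the risk-neutral bound of Chen et al. (2025) in our setting.
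2. We prove that the same algorithm has worst-case regret $\widetilde O\big((e^{|\beta|H/2}-1)\sqrt{HSAK}/|\beta|\big)$, with no additive burn-in term.
3. We prove matching lower bounds for both signs of $\beta$. They show that $e^{2|\beta|H}$ is necessary for cascaded gaps as well as for peak gaps.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, while $\widetilde O$ also hides logarithms. For a distribution $p$ and a function $f$ on the same finite set, $pf$ and $\sigma_p(f)$ are the mean and the standard deviation of $f$ under $p$.

## 2 Related Works

The objective (1) goes back to Howard and Matheson (1972). Fei et al. (2020) began its regret analysis and gave a lower bound with exponent $|\beta|H/2$. Fei et al. (2021) introduced the exponential Bellman equation into the analysis and brought the exponent of the upper bound down to $|\beta|H$. Liang and Luo (2022) proved a lower bound of order $(e^{\beta H/6}-1)\sqrt{HSAK}/\beta$ for $\beta>0$. The best worst-case upper bound we know of is $\widetilde O\big((e^{|\beta|H}-1)\sqrt{H^2SAK}/|\beta|\big)$, due to Hu and Leung (2023), who reach the smaller exponent on a restricted class of MDPs. Liang and Luo (2023) give gap-dependent bounds for general Lipschitz dynamic risk measures, with an upper bound quadratic in $S$.

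For sample complexity, the exponent was recently settled by Essakine and Vernade (2026) for best-policy identification at small accuracy, and by Bahrami et al. (2026) with a generative model. Our Theorem 3 is the counterpart for regret. Like Essakine and Vernade, we compare the variance of $e^{\beta R}$ with its mean. Our Theorem 4 shows that no such saving is possible for gap-dependent regret.

In risk-neutral RL, gap-dependent bounds were developed by Simchowitz and Jamieson (2019), Dann et al. (2021), Xu et al. (2021), Chen et al. (2025) and Zhang et al. (2026), among others. We borrow the clipping of surpluses from Simchowitz and Jamieson, the restart at the first mistake from Dann et al., and variance-dependent clipping from Chen et al. Our algorithm adapts Monotonic Value Propagation (MVP; Zhang et al., 2021). Its doubling batches, and the union bound over update schedules in our analysis, are due to Zhang et al. (2024), who used them to remove the burn-in cost from $\sqrt K$ regret.

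## 3 Preliminaries

### 3.1 Episodic and Finite-Horizon MDPs

An MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A\ge2$, and horizon $H$. We write $x=(h,s,a)$ for an element of $\mathcal X=[H]\times\mathcal S\times\mathcal A$, and put $d=HSA$. Each $x$ has a deterministic reward $r(x)\in[0,1]$ and a next-state distribution $P_x$, both unknown.

A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. In each of $K\ge2$ episodes, the agent chooses a policy $\pi^k$ from its past observations, possibly at random, and runs it from a fixed state $s_1$. Along a trajectory we write $x_h=(h,s_h,a_h)$ and $R_h=\sum_{j\le h}r(x_j)$.

### 3.2 Risk-Sensitive RL

Fix $\beta\neq0$. The value functions of $\pi$ are determined by $V^\pi_{H+1}=0$ and
$$e^{\beta Q^\pi(x)}=P_x\,e^{\beta(r(x)+V^\pi_{h+1})},\qquad V_h^\pi(s)=Q^\pi(h,s,\pi_h(s)).\tag{4}$$
The optimal values $Q^*,V^*$ satisfy the same recursion with $V_h^*(s)=\max_aQ^*(h,s,a)$. The regret is
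$$\mathcal R(K)=\sum_{k\in[K]}(V_1^*-V_1^{\pi^k})(s_1).$$
Two scales appear throughout:
$$G=\frac{e^{|\beta|H}-1}{|\beta|}\ge H,\qquad G_{1/2}=\frac{e^{|\beta|H/2}-1}{|\beta|}\ge \frac H2 .$$

Let $\tau=(x_1,\dots,x_{h-1})$ be any prefix, with total reward $R_{h-1}$. The cascaded gap of Fei and Xu (2022) is
$$\Delta(x;\tau)=\psi_\beta\, e^{\beta R_{h-1}}\big(e^{\beta V_h^*(s)}-e^{\beta Q^*(x)}\big),\tag{5}$$
where $\psi_\beta=1/\beta$ if $\beta>0$ and $\psi_\beta=e^{-\beta H}/\beta$ if $\beta<0$. Its smallest nonzero value over all $x$ and $\tau$ is $\Delta_{\min}$. We assume that some gap is nonzero, since otherwise the regret vanishes.

## 4 Peak Gaps

### 4.1 A Bellman Equation with Termination

For $h\in[H+1]$, let $c_h=e^{\beta(h-1)}$ if $\beta>0$, and $c_h=e^{-\beta H}$ if $\beta<0$. Define
$$\phi_h(t)=\frac{c_h(e^{\beta t}-1)}{\beta G},\qquad \rho(x)=\phi_h(r(x)),\qquad \gamma(x)=e^{\beta r(x)}\frac{c_h}{c_{h+1}}.\tag{6}$$
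The rescaled values are $U_h^\pi(s)=\phi_h(V_h^\pi(s))$ and $W^\pi(x)=\phi_h(Q^\pi(x))$, and likewise $U^*$ and $W^*$.

**Fact 1.** *We have $\rho\ge0$ and $0<\gamma\le1$. The rescaled values lie in $[0,1]$, they satisfy $U_h^*(s)=\max_aW^*(h,s,a)$, and for every policy, including an optimal one,*
$$W^\pi(x)=\rho(x)+\gamma(x)P_xU^\pi_{h+1}.\tag{7}$$

*Proof.* The factor $\gamma(x)$ equals $e^{-\beta(1-r(x))}$ if $\beta>0$, and $e^{\beta r(x)}$ if $\beta<0$. The map $\phi_h$ is increasing, with $\phi_h(0)=0$ and $\phi_h(H-h+1)\le1$. It is affine in $e^{\beta t}$, so (4) gives $W^\pi(x)=P_x\phi_h(r(x)+V^\pi_{h+1})$. Finally, (6) gives $\phi_h(r(x)+t)=\rho(x)+\gamma(x)\phi_{h+1}(t)$. ∎

Equation (7) describes a risk-neutral process that survives step $h$ with probability $\gamma(x_h)$. Reading exponential utility in this way is an old idea in planning; see Koenig and Simmons (1994). The constants $c_h$ make it available for both signs of $\beta$.

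Write $\omega_h=\prod_{j<h}\gamma(x_j)\le 1$ for the survival weight. Iterating the last identity of the proof gives
$$\phi_1(R_{h-1}+t)=\sum_{j<h}\omega_j\rho(x_j)+\omega_h\phi_h(t).\tag{8}$$
For $f:\mathcal X\to\mathbb R$, define its cascaded sum by $\mathsf C^\pi_{H+1}f=0$ and
$$\mathsf C_h^\pi f(s)=f(x)+\gamma(x)P_x\mathsf C^\pi_{h+1}f,\qquad x=(h,s,\pi_h(s)).$$
This operator is linear and monotone in $f$, and $\mathsf C_1^\pi f(s_1)=\mathbb E_\pi\sum_h\omega_hf(x_h)$.

### 4.2 Relation to Cascaded Gaps

The *peak gap* of $x$ and its normalized version are
$$\Gamma(x)=\frac{c_h}{\beta}\big(e^{\beta V_h^*(s)}-e^{\beta Q^*(x)}\big),\qquad g(x)=\frac{\Gamma(x)}G=U_h^*(s)-W^*(x)\in[0,1].$$
Let $\mathcal X_{\rm sub}=\{x:g(x)>0\}$ and $\mathcal X_{\rm opt}=\mathcal X\setminus\mathcal X_{\rm sub}$. Let $\Gamma_{\min}$ and $g_{\min}$ be the minima of $\Gamma$ and $g$ over $\mathcal X_{\rm sub}$.

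**Fact 2.** *We have $\Delta(x;\tau)=\omega_h\Gamma(x)$, and hence $\Gamma_{\min}\ge\Delta_{\min}$. Moreover, $U_h^*-U_h^\pi=\mathsf C_h^\pi g$ for every $\pi$ and $h$.*

*Proof.* The first claim follows from $\psi_\beta=c_1/\beta$ and $\omega_h=e^{\beta R_{h-1}}c_1/c_h$. For the second, (7) gives $(U_h^*-U_h^\pi)(s)=g(x)+\gamma(x)P_x(U^*_{h+1}-U^\pi_{h+1})$ with $x=(h,s,\pi_h(s))$. ∎

The peak gap is therefore the value that the cascaded gap would take if every earlier reward were $\mathbb 1\{\beta>0\}$. If instead every reward before step $H$ equals $\mathbb 1\{\beta<0\}$ and only the last action matters, then $\Gamma_{\min}=e^{|\beta|(H-1)}\Delta_{\min}$.

### 4.3 Variance after a Mistake

Let $v(x)=\gamma(x)^2\sigma_{P_x}(U^*_{h+1})^2$ be the one-step variance. The variance accumulated by playing $x$ and then acting optimally is defined by $\Sigma_{H+1}=0$ and
$$\Sigma(x)=v(x)+\gamma(x)P_x\Sigma_{h+1},\qquad \Sigma_h(s)=\max_{a:\,g(h,s,a)=0}\Sigma(h,s,a).$$
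We set $\kappa=\max_{x\in\mathcal X_{\rm sub}}\Sigma(x)/g(x)$.

**Fact 3.** *We have $v(x)\le\Sigma(x)\le1$ for every $x$, and so $\kappa\le1/g_{\min}$.*

*Proof.* The function $\chi(u)=2u-u^2$ is concave and increasing on $[0,1]$, with $\chi(0)=0$ and $\chi(1)=1$. Suppose that $\Sigma_{h+1}\le\chi(U^*_{h+1})$, which holds for $h=H$. With $\gamma=\gamma(x)$,
$$\Sigma(x)\le\gamma\big[\sigma_{P_x}(U^*_{h+1})^2+P_x\chi(U^*_{h+1})\big]=\gamma\,\chi(P_xU^*_{h+1})\le\chi(\gamma P_xU^*_{h+1})\le\chi(W^*(x)).$$
Hence $\Sigma_h\le\chi(U_h^*)$, and backward induction finishes the proof. ∎

The law of total variance for $e^{\beta R}$ would put $\gamma(x)^2$ in the recursion for $\Sigma$. Fact 3 is stronger because it allows the first power, which is the weight that gaps carry in Fact 2. This lets us charge variances directly to gaps.

## 5 Algorithm

We run MVP on equation (7). The visits to each $x$ are divided into batches, and batch $l\ge1$ consists of visits $2^{l-1},\dots,2^l-1$. Let $n_k(x)$ be the size of the last batch completed before episode $k$, or $0$ if there is none. Let $\widehat P_x^k$ be the empirical next-state distribution of that batch. Put
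$$\iota=\log\frac{16dK}{\delta},\qquad \eta_k(x)=\frac{\iota}{\max\{n_k(x),\iota\}},\qquad F_\eta(p,f)=pf+4\sqrt\eta\,\max\{\sigma_p(f),4\sqrt\eta\}.$$
The optimistic action value is
$$W^k(x)=\begin{cases}1,&n_k(x)\le\iota,\\[2pt] \min\big\{1,\ \rho(x)+\gamma(x)F_{\eta_k(x)}(\widehat P^k_x,U^k_{h+1})\big\},&n_k(x)>\iota.\end{cases}\tag{9}$$
In the second case $x$ has been visited, so $\rho(x)$ and $\gamma(x)$ are known. No knowledge of the gaps is needed.

> **Algorithm 1 (RS-MVP).** Input: $K$, $\delta\in(0,1]$ and $\beta$. For $k=1,\dots,K$:
>
> 1. Set $U^k_{H+1}=0$.
> 2. For $h=H,\dots,1$ and every $s$, compute $W^k(h,s,\cdot)$ by (9). Let $U_h^k(s)$ be its maximum and $\pi^k_h(s)$ a maximizer.
> 3. Run $\pi^k$ for one episode and add the observed transitions to their batches.

## 6 Main Results

We state the upper bounds, then the lower bounds, and then the lemmas on which the upper bounds rest.

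### 6.1 Regret Upper Bounds

**Theorem 1.** *For every $\beta\ne0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R(K)\lesssim\left[\frac{(e^{|\beta|H}-1)^2}{\beta^2\,\Gamma_{\min}}+\frac{e^{|\beta|H}-1}{|\beta|}\log(HSA)\right]HSA\,\log\frac{HSAK}\delta .$$
*With $\delta=1/K$, the same bound holds for $\mathbb E[\mathcal R(K)]$.*

By Fact 2, the theorem remains true with $\Delta_{\min}$ in place of $\Gamma_{\min}$. It follows from a finer bound. Write $V^*=V_1^*(s_1)$ and let
$$\Lambda=\frac{e^{\beta V^*}-1}{\beta V^*}\quad\text{if }\beta>0,\qquad \Lambda=e^{|\beta|(H-V^*)}\quad\text{if }\beta<0,$$
where the first ratio is read as $1$ if $V^*=0$. Always $\Lambda\ge1$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R(K)\lesssim\frac{G\iota}{\Lambda}\left[\sum_{x\in\mathcal X_{\rm sub}}\frac{v(x)}{g(x)}+\kappa\,|\mathcal X_{\rm opt}|+d\log\frac d{g_{\min}}\right].$$

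Both theorems are proved in Appendix B.4. The next result needs no gaps and is proved in Appendix B.5.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{k\in[K]}\big[(V_1^*-V_1^{\pi^k})(s_1)\big]^2\lesssim G_{1/2}^2\,d\,\iota^2,$$
*and consequently*
$$\mathcal R(K)\lesssim\frac{e^{|\beta|H/2}-1}{|\beta|}\sqrt{HSAK}\,\log\frac{HSAK}\delta .$$
*With $\delta=1/K$, the last bound also holds for $\mathbb E[\mathcal R(K)]$.*

The gap-dependent analysis covers the risk-neutral problem too.

**Corollary 1.** *For $\beta=0$, run Algorithm 1 with $\rho=r/H$ and $\gamma=1$. Let $\widetilde\Delta(x)=V_h^*(s)-Q^*(x)$, with smallest nonzero value $\widetilde\Delta_{\min}$. With probability at least $1-\delta$,*
$$\mathcal R(K)\lesssim\iota\left[\sum_{x\in\mathcal X_{\rm sub}}\frac{\sigma_{P_x}(V^*_{h+1})^2}{\widetilde\Delta(x)}+\frac{H^2|\mathcal X_{\rm opt}|}{\widetilde\Delta_{\min}}+H^2SA\log\frac{H^2SA}{\widetilde\Delta_{\min}}\right].$$

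*Proof.* Take $\phi_h(t)=t/H$. Fact 1, the second claim of Fact 2, and Fact 3 remain true. These are the only properties of the model used to derive (17) in Appendix B.4. Multiply (17) by $H$ and use $\kappa\le H/\widetilde\Delta_{\min}$. ∎

**Comparison with existing works.** The leading term of Theorem 1 is smaller than the RSQ2 bound in (2) by a factor $H^3\Gamma_{\min}/\Delta_{\min}$. It is smaller than the RSVI2 bound by a factor $H^2S\iota\,\Gamma_{\min}/\Delta_{\min}$. The second term of Theorem 1 never exceeds the RSVI2 bound, and it exceeds the RSQ2 bound only if $\log d\gtrsim H^3G/\Delta_{\min}$. Unlike RSQ2, Algorithm 1 stores a transition model.

Theorem 3 improves the worst-case bound of Hu and Leung (2023) by a factor of order $e^{|\beta|H/2}\sqrt H$, ignoring logarithms.

For $\beta=0$, the bound of Chen et al. (2025) has the additive term $\widetilde O(SAH^4\max\{S,H\})\log K$. Its numerators on $\mathcal X_{\rm sub}$ are $\min\{H^2\log K,\mathrm{Var}^c_{\max}\}$, where $\mathrm{Var}^c_{\max}$ is a conditional total variance that can be of order $H^3$. Corollary 1 has $\widetilde O(H^2SA)\log K$ and one-step variances instead. Their result also allows random rewards, which we do not treat.

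### 6.2 Regret Lower Bounds

**Theorem 4.** *Let $S\ge3$, $A\ge2$, $H\ge4$, $\beta\ne0$ and $0<\Delta\le G/16$.*

*(a) For every $K$ and every algorithm, there is an MDP with $\Gamma_{\min}=\Delta$ on which*
$$\mathbb E[\mathcal R(K)]\gtrsim e^{-|\beta|}\,\frac{(e^{|\beta|H}-1)^2HSA}{\beta^2\Delta}\,\log\left(1+\frac{K\Delta^2}{e^{|\beta|H}G^2HSA}\right).$$

*(b) If both occurrences of $HSA$ are replaced by $SA$, the MDP in (a) can be chosen with $\Delta_{\min}=\Gamma_{\min}=\Delta$.*

*(c) There is one MDP with $\Delta_{\min}=\Gamma_{\min}=\Delta$ that has the following property. If an algorithm has expected regret $O(K^\alpha)$ on every fixed MDP, for some $\alpha\in(0,1)$, then on this MDP*
$$\liminf_{K\to\infty}\frac{\mathbb E[\mathcal R(K)]}{\log K}\gtrsim(1-\alpha)\,e^{-|\beta|}\,\frac{(e^{|\beta|H}-1)^2HSA}{\beta^2\Delta}.$$

The proof is in Appendix C.1. Parts (b) and (c) answer the question of Fei and Xu (2022) for their own notion of gap: the square in (2) cannot be removed.

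The hard instances place all decisions in a branch that is entered with probability $e^{-|\beta|H}$. This branch is too rare to inflate the exponential moment, so the logarithm in (1) does not damp the losses incurred there. Inside the branch, however, a gap $\Delta$ must be detected against noise of order $G$. Chen et al. (2025) used rarely visited states to separate conditional from unconditional variance in risk-neutral RL. We also use the waiting action of Domingues et al. (2021), and part (c) exploits ties among optimal actions, as Xu et al. (2021) do.

Let $\mathfrak R(K,\Delta)$ be the minimax expected regret over MDPs with $\Gamma_{\min}\ge\Delta$. For $\Delta=0$ this class contains all MDPs, and the last entry of (3) is omitted.

**Corollary 2.** *Let $S\ge3$, $A\ge2$, $H\ge4$, $K\ge 2$ and $0\le\Delta\le G/16$. Then*
$$\frac{e^{-|\beta|}\,\Psi(K,\Delta)}{\log(2K)}\ \lesssim\ \mathfrak R(K,\Delta)\ \lesssim\ \Psi(K,\Delta)\log^2(dK).$$
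*The logarithm on the left can be dropped if $K\ge e^{|\beta|H}d$. If $|\beta|\le1$, $0<\Delta\le G/(16\log d)$ and $K\ge(e^{|\beta|H}G^2d/\Delta^2)^2$, then*
$$\mathfrak R(K,\Delta)\asymp\frac{(e^{|\beta|H}-1)^2HSA}{\beta^2\Delta}\log K .$$

The proof is in Appendix C.2.

### 6.3 A Unified Framework

Let $q_k(x)$ be the probability that $\pi^k$ visits $x$, and let $\mathcal E(\pi)=(U_1^*-U_1^\pi)(s_1)$. Appendix A defines an event $\mathcal G$ and random variables $\zeta_k(x)\ge0$. The latter measure the error of $\widehat P_x^k$ on the data-dependent part of $U^k_{h+1}$. The first lemma shows that the errors $\eta_k$ and $\zeta_k$ are small in total.

**Lemma 1.** *We have $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, for every $x$, $c\ge0$ and $\epsilon>0$,*
$$\sum_kq_k(x)\big(c\sqrt{\eta_k(x)}-\epsilon\big)_+\le\frac{12\iota c^2}\epsilon,\qquad \sum_kq_k(x)\big(\eta_k(x)-\epsilon\big)_+\le12\iota\Big(\log\frac1\epsilon\Big)_+,\tag{10}$$
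*and*
$$\sum_{k,x}q_k(x)\zeta_k(x)\lesssim d\,\iota\log d.\tag{11}$$

The second lemma bounds the loss of $\pi^k$ from every step and state.

**Lemma 2.** *Let $b_k=12\sqrt{v\,\eta_k}+118(\eta_k+\zeta_k)$. On $\mathcal G$, we have $U_h^*-U_h^{\pi^k}\le\mathsf C_h^{\pi^k}b_k$ for all $k$ and $h$.*

The third lemma is deterministic. It says that the loss of a policy pays for all the variance and all the steps that follow its first mistake.

**Lemma 3.** *Let $\pi$ be a policy with visit probabilities $q$. There is a function $\mu$ on $\mathcal X$, with $0\le\mu\le q$, such that*
$$\sum_x\mu(x)g(x)=\mathcal E(\pi),\qquad\sum_x\mu(x)v(x)\le\kappa\,\mathcal E(\pi),\qquad\sum_x\mu(x)\le\frac H{g_{\min}}\mathcal E(\pi).\tag{12}$$
*Moreover, $\mathcal E(\pi)\le\sum_x\mu(x)b(x)$ whenever $U_h^*-U_h^\pi\le\mathsf C_h^\pi b$ for all $h$.*

The proofs are in Appendices B.1–B.3. Theorem 2 follows by using (12) to supply the thresholds $\epsilon$ in (10). Theorem 3 follows from Lemmas 1 and 2 and the Cauchy–Schwarz inequality.

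## 7 Conclusion

For bounded $|\beta|$, we have determined the regret of tabular entropic RL up to logarithmic factors, jointly in $\beta$, $H$, $S$, $A$, $K$ and the minimal peak gap. Risk sensitivity costs $e^{|\beta|H/2}$ in the $\sqrt K$ regime and $e^{2|\beta|H}$ in the logarithmic regime. We have not removed the factor $e^{|\beta|}$ that separates the bounds for large $|\beta|$. We have also not removed the logarithm in Theorem 3, as Zamir et al. (2026) did for the leading term of risk-neutral expected regret.

## Appendix A. Additional Definitions

**Samples.** For each $x$, draw in advance an independent sequence of i.i.d. samples from $P_x$, and let the $i$-th visit to $x$ reveal the $i$-th sample. This does not change the law of the interaction. At most $\ell=\lfloor\log_2K\rfloor$ batches of any $x$ are completed before episode $K$. For $l\in[\ell]$, let $\widehat P_{x,l}$ be the empirical distribution of batch $l$, whether or not the agent ever sees it.

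**Errors.** For $f:\mathcal S\to[0,1]$, put $\bar f=f-P_xf$. With $n=2^{l-1}$, let $Z_{x,l}(f)$ be the smallest $t\ge0$ such that
$$\max\big\{|(\widehat P_{x,l}-P_x)\bar f|,\ |(\widehat P_{x,l}-P_x)\bar f^{\,2}|\big\}\le\sigma_{P_x}(f)\sqrt{2t/n}+t/n .$$
Let $l_k(x)$ be the number of batches of $x$ completed before episode $k$, and let $D_h^k=(U_h^k-U_h^*)_+$. Define
$$\zeta_k(x)=\frac{Z_{x,l_k(x)}(D^k_{h+1})}{n_k(x)}\quad\text{if }n_k(x)>\iota,\qquad\zeta_k(x)=0\quad\text{otherwise}.$$
Also let $z_{x,l}=\max\{Z_{x,l}(D^k_{h+1}):k\in[K],\ l_k(x)=l\}$, where an empty maximum is $0$.

**The good event.** The event $\mathcal G$ is the intersection of three events.

- $\mathcal G_1$: $Z_{x,l}(U^*_{h+1})\le\iota$ for all $x$ and $l\in[\ell]$.
- $\mathcal G_2$: for all $x$ and $k'\le K$, we have $\sum_{k\le k'}q_k(x)\le2\sum_{k\le k'}\mathbb 1\{\text{episode }k\text{ visits }x\}+2\iota$.
- $\mathcal G_3$: $\sum_{x,l}z_{x,l}\le4d\ell\log(2d)+2\log(4/\delta)$.

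## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Lemma 1

**The event $\mathcal G_1$.** By Lemma 4(i) in Appendix D, it fails with probability at most $4d\ell e^{-\iota}\le\delta/4$.

**The event $\mathcal G_2$.** A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb Ee^{-X}\le e^{-q/2}$. Therefore
$$\exp\sum_{k\le k'}\big(q_k(x)/2-\mathbb 1\{\text{episode }k\text{ visits }x\}\big)$$
is a supermartingale in $k'$. By Ville's maximal inequality, $\mathcal G_2$ fails with probability at most $de^{-\iota}\le\delta/4$.

**The event $\mathcal G_3$.** We use a version of the profile argument of Zhang et al. (2024). For a vector $\mathbf l\in\{0,\dots,\ell\}^{\mathcal X}$, let $U^{\mathbf l}$ be the output of (9) when each $x$ uses batch $\mathbf l(x)$, with $0$ meaning no data. Let $D^{\mathbf l}=(U^{\mathbf l}-U^*)_+$. For fixed $\mathbf l$, the function $D^{\mathbf l}_{h+1}$ takes values in $[0,1]$ and depends only on the samples of steps later than $h$.

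A *schedule* is a word $w$ of length $d\ell$ that contains each $x\in\mathcal X$ exactly $\ell$ times. There are at most $d^{d\ell}$ schedules. Fix one, and let $\mathbf l^i(x)$ count the occurrences of $x$ among its first $i$ letters. Put
$$I_{x,l}=\{i:\mathbf l^i(x)=l\},\qquad z^w_{x,l}=\max_{i\in I_{x,l}}Z_{x,l}\big(D^{\mathbf l^i}_{h+1}\big),\qquad l\in[\ell].$$

Condition on the samples of steps later than $h$. This determines the variables $z^w_{x,l}$ of those later steps. The variables $z^w_{x,l}$ of step $h$ depend on disjoint batches, so they are conditionally independent. By Lemma 4(i), the conditional mean of $\exp(z^w_{x,l}/2)$ is at most $4|I_{x,l}|$. Integrating out the steps $h=1,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\frac12\sum_{x,l}z^w_{x,l}\Big)\le\prod_{x,l}4|I_{x,l}|\le(4d)^{d\ell}.$$
The last step is the AM–GM inequality, since $\sum_l|I_{x,l}|\le d\ell$ for each $x$.

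By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every schedule satisfies
$$\sum_{x,l}z^w_{x,l}\le2d\ell\log(4d^2)+2\log(4/\delta).$$
The realized vectors $l_1\le\dots\le l_K$ form a coordinatewise increasing chain, so they all occur among the vectors $\mathbf l^i$ of some schedule $w$. For that schedule, $z_{x,l}\le z^w_{x,l}$. Hence $\mathcal G_3$ fails with probability at most $\delta/4$.

**The sums.** Work on $\mathcal G$. Before episode $k$, the triple $x$ has been visited at most $4n_k(x)$ times. For $y\ge\iota$, the episodes with $n_k(x)\le y$ thus form an initial segment that contains at most $4y+1$ visits to $x$. By $\mathcal G_2$,
$$\sum_{k:\,n_k(x)\le y}q_k(x)\le2(4y+1)+2\iota\le12y.\tag{13}$$
Since $\eta_k\le1$, it follows that $\sum_kq_k(x)\mathbb 1\{\eta_k(x)\ge u\}\le12\iota/u$ for all $u>0$.

By the layer-cake formula, the first sum in (10) is at most $\int_\epsilon^\infty12\iota c^2u^{-2}\,du$. The second is at most $\int_\epsilon^112\iota u^{-1}\,du$ if $\epsilon\le1$, and it vanishes otherwise. This proves (10).

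Applying (13) with $y=2^{l-1}$ to each batch of size larger than $\iota$ gives $\sum_{k,x}q_k(x)\zeta_k(x)\le12\sum_{x,l}z_{x,l}$. Now (11) follows from $\mathcal G_3$, $\ell\le2\iota$ and $d\ge2$. ∎

### B.2 Proof of Lemma 2

Fix $k$, and write $\pi=\pi^k$ and $\mathsf C_h=\mathsf C_h^\pi$. We drop $k$ and $x$ from $\eta,\zeta,\rho,\gamma,v,P,\widehat P,D$ when they are clear.

**Optimism.** Suppose that $U^k_{h+1}\ge U^*_{h+1}$. If $n_k(x)>\iota$, then Lemma 5, followed by $\mathcal G_1$ and Lemma 4(ii), gives
$$F_\eta(\widehat P,U^k_{h+1})\ge F_\eta(\widehat P,U^*_{h+1})\ge PU^*_{h+1}.$$
Since $W^*\le1$, we get $W^k(x)\ge W^*(x)$ in both cases of (9). By backward induction $U^k\ge U^*$, so $U^k=U^*+D$.

**The surplus.** Define
$$\varsigma(x)=\big(W^k(x)-\rho-\gamma PU^k_{h+1}\big)_+,\qquad \sigma_*=\sigma_P(U^*_{h+1}),\qquad\sigma_D=\sigma_P(D_{h+1}),\qquad\lambda=\eta+\zeta .$$
Let $n_k(x)>\iota$. The triangle inequality and Lemma 4(ii) give $\sigma_{\widehat P}(U^k_{h+1})\le\sigma_*+\sqrt\eta+\sigma_D+\sqrt\zeta$. Therefore
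$$\begin{aligned}
F_\eta(\widehat P,U^k_{h+1})-PU^k_{h+1}
&\le\big(\sigma_*\sqrt{2\eta}+\eta\big)+\big(\sigma_D\sqrt{2\zeta}+\zeta\big)+4\sqrt\eta\,\big(\sigma_*+\sqrt\eta+\sigma_D+\sqrt\zeta\big)+16\eta\\
&\le6\sigma_*\sqrt\eta+6\sigma_D\sqrt\lambda+23\lambda .
\end{aligned}$$
Multiply by $\gamma\le1$ and use $6\sigma_D\sqrt\lambda\le\sigma_D^2/4+36\lambda$. This yields
$$\varsigma\le6\sqrt{v\eta}+\tfrac14\gamma\sigma_D^2+59\lambda.\tag{14}$$
If $n_k(x)\le\iota$, then $\varsigma\le1=\lambda$, so (14) holds for every $x$.

**Absorbing $\sigma_D$.** Let $x=(h,s,\pi_h(s))$. By (7),
$$D_h(s)\le W^k(x)-W^*(x)\le\varsigma(x)+\gamma PD_{h+1}.$$
Both $D_h(s)$ and $\gamma PD_{h+1}$ lie in $[0,1]$, so $D_h(s)^2\le(\gamma PD_{h+1})^2+2\varsigma(x)$. Since $\gamma^2\le\gamma$,
$$\gamma\sigma_D^2\le\gamma P(D_{h+1}^2)-(\gamma PD_{h+1})^2\le\gamma P(D^2_{h+1})-D_h(s)^2+2\varsigma(x).$$
Backward induction gives $\mathsf C_h(\gamma\sigma_D^2)+D_h^2\le2\,\mathsf C_h\varsigma$. Applying $\mathsf C_h$ to (14), we obtain
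$$\mathsf C_h\varsigma\le\tfrac12\mathsf C_hb_k+\tfrac12\mathsf C_h\varsigma,$$
so $\mathsf C_h\varsigma\le\mathsf C_hb_k$.

Finally, (7) gives $(U_h^k-U_h^\pi)(s)\le\varsigma(x)+\gamma P(U^k_{h+1}-U^\pi_{h+1})$. Hence $U_h^*-U_h^\pi\le U_h^k-U_h^\pi\le\mathsf C_h\varsigma\le\mathsf C_hb_k$. ∎

### B.3 Proof of Lemma 3

Let $h_\circ$ be the first step with $g(x_h)>0$, and let $h_\circ=H+1$ if there is none. For $x=(h,s,a)$, define
$$\mu(x)=\mathbb E_\pi\big[\omega_h\mathbb 1\{x_h=x,\ h\ge h_\circ\}\big]\le q(x).$$
The event $\{h_\circ=h\}$ is determined by $s_1,\dots,s_h$. By the Markov property, every $f$ satisfies
$$\sum_x\mu(x)f(x)=\mathbb E_\pi\big[\mathbb 1\{h_\circ\le H\}\,\omega_{h_\circ}\mathsf C^\pi_{h_\circ}f(s_{h_\circ})\big].\tag{15}$$
The gaps vanish before $h_\circ$, so Fact 2 gives $\sum_x\mu(x)g(x)=\mathsf C_1^\pi g(s_1)=\mathcal E(\pi)$.

By (15), it now suffices to prove three inequalities at every $(h,s)$ where $\pi_h(s)$ is suboptimal:
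$$\mathsf C_h^\pi g\le\mathsf C_h^\pi b,\qquad \mathsf C_h^\pi1\le\frac H{g_{\min}}\mathsf C_h^\pi g,\qquad\mathsf C_h^\pi v\le\kappa\,\mathsf C_h^\pi g .$$
The first is the hypothesis on $b$, by Fact 2. The second holds because $\mathsf C_h^\pi1\le H$ and $\mathsf C^\pi_hg(s)\ge g_{\min}$.

For the third, we show by backward induction that $\mathsf C_h^\pi v\le\Sigma_h+\kappa\,\mathsf C_h^\pi g$ at every state. If this holds at step $h+1$, then with $x=(h,s,\pi_h(s))$,
$$\mathsf C_h^\pi v(s)\le\Sigma(x)+\kappa\,\gamma(x)P_x\mathsf C^\pi_{h+1}g .$$
If $x$ is optimal, then $\Sigma(x)\le\Sigma_h(s)$. If $x$ is suboptimal, then $\Sigma(x)\le\kappa g(x)$, and the right side is at most $\kappa\,\mathsf C_h^\pi g(s)$. This completes the induction and proves the third inequality. ∎

### B.4 Proofs of Theorems 1 and 2

**High-probability regret bounds.** Work on $\mathcal G$ and fix any $\kappa'>\kappa$. Let $\mathcal E_k=\mathcal E(\pi^k)$, and let $\mu_k$ be given by Lemma 3. By Lemmas 2 and 3, $\sum_x\mu_k(x)b_k(x)\ge\mathcal E_k$. By (12), the $\mu_k$-weighted sums of $g$, of $v/\kappa'$ and of $g_{\min}/H$ are each at most $\mathcal E_k$. Hence
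$$\begin{aligned}
\mathcal E_k&\le\sum_x\mu_k\Big[4b_k-g-\frac v{\kappa'}-\frac{g_{\min}}H\Big]\\
&\le\sum_xq_k\Big[\Big(48\sqrt{v\eta_k}-g-\frac v{\kappa'}\Big)_++472\Big(\eta_k-\frac{g_{\min}}{472H}\Big)_++472\,\zeta_k\Big].
\end{aligned}\tag{16}$$
The first term in the bracket vanishes when $v(x)=0$. Summing (16) over $k$ with Lemma 1 gives
$$\sum_k\mathcal E_k\lesssim\iota\sum_{x:\,v(x)>0}\frac{v(x)}{g(x)+v(x)/\kappa'}+d\iota\log\frac{472H}{g_{\min}}+d\iota\log d .$$
Each ratio in the first sum is at most $v(x)/g(x)$ on $\mathcal X_{\rm sub}$ and equals $\kappa'$ on $\mathcal X_{\rm opt}$. Let $\kappa'\downarrow\kappa$ and use $d\ge2H$ to get
$$\sum_k\mathcal E_k\lesssim\iota\left[\sum_{x\in\mathcal X_{\rm sub}}\frac{v(x)}{g(x)}+\kappa|\mathcal X_{\rm opt}|+d\log\frac d{g_{\min}}\right].\tag{17}$$

It remains to return to entropic values. We have $\mathcal E_k=\phi_1(V^*)-\phi_1(V_1^{\pi^k}(s_1))$.

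- If $\beta<0$, then $\phi_1$ is concave, so the slope of this chord is at least $\phi_1'(V^*)=\Lambda/G$.
- If $\beta>0$, then $\phi_1$ is convex, so the slope is at least that of the chord from $0$ to $V^*$, which is again $\Lambda/G$.

Thus $\mathcal R(K)\le(G/\Lambda)\sum_k\mathcal E_k$, and Theorem 2 follows. By Fact 3 and $\log(1/g_{\min})\le1/g_{\min}$, the bracket in (17) is at most $2d/g_{\min}+d\log d$. Since $\Lambda\ge1$ and $g_{\min}=\Gamma_{\min}/G$, this gives Theorem 1.

**Expected regret bound.** With $\delta=1/K$, the complement of $\mathcal G$ contributes at most $\delta HK=H\le G$. ∎

### B.5 Proof of Theorem 3

Work on $\mathcal G$ and fix $k$. Write $\pi=\pi^k$ and $\mathcal E=\mathcal E(\pi)$, and put
$$m_k=\sum_xq_k(x)\big(\eta_k(x)+\zeta_k(x)\big),\qquad \mathcal V=\mathbb E_\pi\sum_h\omega_h^2v(x_h).$$
Lemma 2 at $h=1$, the Cauchy–Schwarz inequality and $\omega_h\le1$ give
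$$\mathcal E\le12\sqrt{\mathcal Vm_k}+118\,m_k.\tag{18}$$

**Total variance.** Let $X_h=\phi_1(R_{h-1}+V_h^*(s_h))\in[0,1]$. Condition on the trajectory up to $s_h$. By (7) and (8), the variable $X_{h+1}$ then has mean $X_h-\omega_hg(x_h)$ and variance $\omega_h^2v(x_h)$. The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$, so
$$\mathbb E_\pi[X_{h+1}(1-X_{h+1})]\le\mathbb E_\pi\big[X_h(1-X_h)+\omega_hg(x_h)-\omega_h^2v(x_h)\big].$$
Summing over $h$ gives $\mathcal V\le X_1(1-X_1)+\mathcal E$, where $X_1=U_1^*(s_1)$.

Let $y=U_1^\pi(s_1)$ if $\beta>0$, and $y=1-U_1^*(s_1)$ if $\beta<0$. In both cases $X_1(1-X_1)\le y+\mathcal E$, so $\mathcal V\le y+2\mathcal E$. Insert this in (18) and use $12\sqrt{2\mathcal Em_k}\le\mathcal E/2+144m_k$. With $t=23\sqrt{m_k}$, we get
$$\mathcal E\le24\sqrt{ym_k}+524\,m_k\le2t\sqrt y+t^2.\tag{19}$$

**Return to entropic values.** Let $L=e^{|\beta|H}$ and $\xi=\sqrt L-1=|\beta|G_{1/2}$, so that $L-1=\xi^2+2\xi$. By (6),
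$$1+(L-1)\phi_1(u)=e^{\beta u}\quad(\beta>0),\qquad 1+(L-1)(1-\phi_1(u))=e^{|\beta|(H-u)}\quad(\beta<0).$$
For either sign, therefore,
$$e^{|\beta|(V_1^*-V_1^\pi)(s_1)}=1+\frac{(L-1)\mathcal E}{1+(L-1)y}.\tag{20}$$
We also have
$$\frac{(L-1)\sqrt y}{1+(L-1)y}\le\min\{L-1,\sqrt{L-1}\}\le3\xi,$$
where the last step uses the first entry if $\xi\le1$ and the second if $\xi>1$.

If $t\le1$, then (19) bounds (20) by $1+6\xi t+(\xi^2+2\xi)t^2\le1+8\xi t+\xi^2t^2\le e^{8\xi t}$. If $t>1$, then (20) is at most $L=(1+\xi)^2\le e^{8\xi t}$. Taking logarithms,
$$(V_1^*-V_1^{\pi^k})(s_1)\le184\,G_{1/2}\sqrt{m_k}.$$

**Summation.** Since $\sum_xq_k(x)=H$, Lemma 1 with $\epsilon=1/K$ gives
$$\sum_km_k\lesssim H+d\iota\log K+d\iota\log d\lesssim d\iota^2.$$
This proves the first claim, and the second follows by the Cauchy–Schwarz inequality. With $\delta=1/K$, the complement of $\mathcal G$ adds at most $H\le2G_{1/2}$ to the expected regret. ∎

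## Appendix C. Lower Bounds

### C.1 Proof of Theorem 4

**The instances.** Let $L=e^{|\beta|H}$, $p=1/L$, $\epsilon=\Delta/G\le1/16$ and $M=S-2$. Fix an integer $H_0$ with $2\le H_0\le H/2$. The states are $\mathsf{on}$, $\mathsf{off}$ and $M$ *stations*, and $s_1=\mathsf{on}$.

Let $r^+=\mathbb 1\{\beta>0\}$, which is the reward for which $\gamma=1$. Every reward equals $r^+$, except that $\mathsf{off}$ pays $1-r^+$ at steps $h\ge2$. The transitions are as follows.

- At step $1$, every state–action pair leads to each station with probability $p/M$, and to $\mathsf{off}$ otherwise.
- From step $2$ onward, $\mathsf{on}$ and $\mathsf{off}$ are absorbing. The stations are absorbing after step $H_0$.
- At a station and a step $2\le h<H_0$, action $1$ keeps the agent in place.
- At a station, every other pair $(h,a)$ with $2\le h\le H_0$ is an *arm*, which leads to $\mathsf{on}$ or $\mathsf{off}$.

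Each station has $J+1$ arms, where $J=(H_0-1)(A-1)$. Number them $0,\dots,J$, with arm $0$ at step $2$.

Let $Y(t)=(e^{|\beta|t}-1)/(L-1)$. By convexity, $Y(h)\le1/2$ for $h\le H_0$. An arm at step $h$ with *quality* $w\in\{0,1,2\}$ leads to $\mathsf{off}$ with probability
$$\frac{1/4-\operatorname{sign}(\beta)\,w\epsilon}{1-Y(h)}\in\Big[\frac18,\frac34\Big].\tag{21}$$
An instance is indexed by $\theta\in\{0,\dots,J\}^M$. At station $i$, arm $0$ has quality $1$, arm $\theta_i$ has quality $2$ if $\theta_i\ne0$, and all other arms have quality $0$. Thus $\theta_i$ is the unique best arm at station $i$.

**Their gaps.** Let $t$ be the number of steps of an episode that pay $r^+$. Then $\phi_1(R_H)$ equals $Y(t)$ if $\beta>0$, and $1-Y(t)$ if $\beta<0$. After an arm is pulled at step $h$, we have $t=h$ if it leads to $\mathsf{off}$, and $t=H$ otherwise. By (21), the conditional mean of $\phi_1(R_H)$ given that an arm of quality $w$ is pulled is $3/4+w\epsilon$ if $\beta>0$, and $1/4+w\epsilon$ if $\beta<0$. It does not depend on $h$.

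While the agent is at a station, $\omega_h=1$. By (8), the gap $g(x)$ there equals $\epsilon$ times the drop in the best reachable quality caused by playing $x$. Everywhere else all actions are identical. A drop of exactly $1$ is always possible at step $2$, so $\Gamma_{\min}=G\epsilon=\Delta$.

If $H_0=2$ or $\theta=0$, all nonzero gaps occur at step $2$, where every prefix has $\omega_2=1$. In these cases $\Delta_{\min}=\Delta$ as well.

**Their regret.** A policy $\pi$ designates one arm at each station, namely the arm it pulls if that station is reached. Each station where this arm is not the best contributes at least $p\epsilon/M$ to $\mathcal E(\pi)$. Moreover, every policy $\pi'$ satisfies
$$G\,\phi_1'\big(V_1^{\pi'}(s_1)\big)=\mathbb E_{\pi'}e^{|\beta|t}\le e^{|\beta|}+pL\le2e^{|\beta|}.$$
Since $\phi_1'$ is monotone, this bound holds on the whole interval between $V_1^\pi(s_1)$ and $V_1^*(s_1)$. The mean value theorem gives
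$$(V_1^*-V_1^\pi)(s_1)\ge\frac{Gp\epsilon}{2e^{|\beta|}M}\,\#\{i:\pi\text{ does not designate }\theta_i\text{ at station }i\}.\tag{22}$$

**Change of measure.** Fix a station $i$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the interaction when $\theta_i=j$. Let $T_j$ count the episodes whose policy designates arm $j$ at station $i$, and put $B_j=\mathbb E_j[K-T_j]$.

For $j\ge1$, the instances behind $\mathbb P_0$ and $\mathbb P_j$ differ in one arm. Its two probabilities $u,u'$ in (21) differ by at most $4\epsilon$, so
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u')\big)\le\frac{(u-u')^2}{u'(1-u')}\le150\epsilon^2.$$
A designated arm is pulled with probability $p/M$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\nu\,\mathbb E_0T_j,\qquad \nu=150p\epsilon^2/M.$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It yields
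$$B_0+B_j\ge\frac K2\Big[\mathbb P_0\big(T_0<\tfrac K2\big)+\mathbb P_j\big(T_0\ge\tfrac K2\big)\Big]\ge\frac K4e^{-\nu\mathbb E_0T_j}.$$
Average over $j\in[J]$, and use Jensen's inequality with $\sum_{j\ge1}\mathbb E_0T_j=B_0$:
$$B:=B_0+\frac1J\sum_{j\ge1}B_j\ge\frac K4e^{-\nu B_0/J}.\tag{23}$$

**Parts (a) and (b).** Let $z=\nu B/J$. Since $B_0\le B$, (23) gives $ze^z\ge\nu K/(4J)$. Since $e^{2z}-1\ge2ze^z$, we obtain
$$B\ge\frac J{2\nu}\log\Big(1+\frac{\nu K}{2J}\Big).$$
Draw the coordinates $\theta_i$ independently, each equal to $0$ with probability $1/2$ and uniform on $[J]$ otherwise. Given the other coordinates, the expected number of wrong designations at station $i$ is $B/2$. Summing (22) over episodes shows that some $\theta$ has
$$\mathbb E[\mathcal R(K)]\ge\frac{GMJ}{1200\,e^{|\beta|}\epsilon}\log\Big(1+\frac{K\epsilon^2}{300LMJ}\Big).$$
For (a), take $H_0=\lfloor H/2\rfloor$, so that $d/30\le MJ\le d$. For (b), take $H_0=2$, so that $SA/6\le MJ\le SA$. In both cases, substitute $\epsilon=\Delta/G$ and use $\log(1+u/300)\ge\log(1+u)/300$.

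**Part (c).** Take $H_0=\lfloor H/2\rfloor$ and $\theta=0$. For each station, (22) and the assumption on the algorithm give $B=O(K^\alpha)$. Then (23) gives
$$B_0\ge\frac J\nu\big[(1-\alpha)\log K-O(1)\big].$$
Summing over the stations and applying (22),
$$\liminf_{K\to\infty}\frac{\mathbb E[\mathcal R(K)]}{\log K}\ge\frac{(1-\alpha)GMJ}{300\,e^{|\beta|}\epsilon}.$$
This is the claim, because $MJ\ge d/30$. ∎

### C.2 Proof of Corollary 2

The upper bound follows from Theorems 1 and 3 with $\delta=1/K$, together with $\mathcal R(K)\le HK$ and $\Delta\le G$. For the lower bound, let $L=e^{|\beta|H}$ and consider three cases.

**Case 1: $K\ge Ld$.** Apply Theorem 4(a) with the gap $\max\{\Delta,\frac G{16}\sqrt{Ld/K}\}\le G/16$. The logarithm is at least $\log(1+1/256)$, so
$$\mathfrak R(K,\Delta)\gtrsim e^{-|\beta|}\min\big\{G^2d/\Delta,\ G\sqrt{dK/L}\big\}.$$
This is at least $e^{-|\beta|}\Psi(K,\Delta)$, because $G/\sqrt L\ge G_{1/2}$.

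**Case 2: $K<Ld$ and $|\beta|H\le4\log(2K)$.** Theorem 4(a) with the gap $G/16$ gives $\mathfrak R(K,\Delta)\gtrsim e^{-|\beta|}GK/L$. This suffices, because
$$\frac GL=\frac{1-e^{-|\beta|H}}{|\beta|}\ge\frac H{1+|\beta|H}\gtrsim\frac H{\log(2K)}.$$

**Case 3: $K<Ld$ and $|\beta|H>4\log(2K)$.** Keep the states and rewards of Appendix C.1. Let step $1$ lead to station $1$ with probability $p=1/(2K)$, and to $\mathsf{off}$ otherwise. At that station and step $2$, one action $a^\circ\in\{1,2\}$ leads to whichever of $\mathsf{on}$ and $\mathsf{off}$ pays reward $1$, and all other actions lead to the other one. All remaining transitions are self-loops. Both instances have $\Gamma_{\min}=G(1-Y(2))\ge G/2$.

The moment $\mathbb Ee^{|\beta|t}$ is at least $pL$ for a policy that moves to $\mathsf{on}$, and at most $e^{2|\beta|}$ for one that moves to $\mathsf{off}$. A policy that does not choose $a^\circ$ therefore loses at least
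$$H-2-\frac{\log(2K)}{|\beta|}\ge \frac H4.$$
With probability at least $1/2$, the station is never reached. On this event the sequence of policies has the same law in the two instances, and each policy is wrong in at least one of them. Hence one instance has expected regret at least $HK/16$.

For the last claim of the corollary, the assumptions give $G\log d\le G^2/\Delta$ and $K\ge d$. Theorem 1 then gives $\mathfrak R(K,\Delta)\lesssim G^2d\log(K)/\Delta$. The logarithm in Theorem 4(a) is at least $\frac12\log K$, which gives the reverse inequality. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 4.** *Let $f:\mathcal S\to[0,1]$. Write $Z=Z_{x,l}(f)$, $n=2^{l-1}$, $p=P_x$ and $\hat p=\widehat P_{x,l}$.*

*(i) If $f$ is fixed, then $\mathbb P(Z>t)\le4e^{-t}$ for all $t\ge0$, and $\mathbb Ee^{Z/2}\le4$.*

*(ii) If $Z\le n\eta$, then $\sigma_{\hat p}(f)\le\sigma_p(f)+\sqrt\eta$ and $pf\le F_\eta(\hat p,f)$.*

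*Proof.* Write $\sigma=\sigma_p(f)\le1/2$ and $\hat\sigma=\sigma_{\hat p}(f)$.

(i) We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. Take $n$ i.i.d. variables that lie within $1$ of their mean and have variance at most $\sigma^2$. Their average deviates from the mean by more than $\sigma\sqrt{2t/n}+t/n$ with probability at most $2e^{-t}$.

This applies to $\bar f$. It also applies to $\bar f^{\,2}\in[0,1]$, whose variance is at most $p\bar f^{\,4}\le\sigma^2$. The tail bound follows, and $\mathbb Ee^{Z/2}\le\int_0^\infty\min\{1,4u^{-2}\}\,du=4$.

(ii) Let $\tilde\sigma^2=\hat p\bar f^{\,2}=\hat\sigma^2+(\hat p\bar f)^2$. By assumption, both $|\hat p\bar f|$ and $|\tilde\sigma^2-\sigma^2|$ are at most $\sigma\sqrt{2\eta}+\eta$. Hence $\hat\sigma\le\tilde\sigma\le\sigma+\sqrt\eta$.

In the other direction, $(\sigma-\sqrt{\eta/2})^2\le\tilde\sigma^2+3\eta/2$, so $\sigma\le\tilde\sigma+2\sqrt\eta$. Also $|\hat p\bar f|\le\min\{1,\sqrt{\eta/2}+\eta\}\le2\sqrt\eta$. Thus $\sigma\le\hat\sigma+4\sqrt\eta$, and
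$$pf-\hat pf\le\hat\sigma\sqrt{2\eta}+(4\sqrt2+1)\eta\le4\sqrt\eta\,\max\{\hat\sigma,4\sqrt\eta\}.\qquad∎$$

The last lemma is the monotonicity property of Zhang et al. (2021), with our constants.

**Lemma 5.** *If $0\le f\le f'\le1$ and $\eta>0$, then $F_\eta(p,f)\le F_\eta(p,f')$ for every distribution $p$.*

*Proof.* The claim is immediate if $\sigma_p(f)\le4\sqrt\eta$. Otherwise, the Cauchy–Schwarz inequality and $f-pf\ge-1$ give
$$\sigma_p(f')\ge\frac{p[f'(f-pf)]}{\sigma_p(f)}=\sigma_p(f)+\frac{p[(f'-f)(f-pf)]}{\sigma_p(f)}\ge\sigma_p(f)-\frac{p(f'-f)}{4\sqrt\eta}.$$
Therefore $F_\eta(p,f')\ge pf'+4\sqrt\eta\,\sigma_p(f')\ge pf+4\sqrt\eta\,\sigma_p(f)=F_\eta(p,f)$. ∎
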